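\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\lev}{\operatorname{lev}}
\begin{document}
\mainmatter
\title{Tight Bounds for Parallel Suffix Tree Queries by Dictionary Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Given a text of length $n$ and a dictionary of $O(sn)$ strings chosen for it, we ask how fast the suffix tree node of a query string can be found. The query has a known length of at most $M$ and is accessible only through probes. A probe looks up one subsequence of the query in the dictionary or compares it with a given string, and all other computation is free. We show that with $p$ probes per round the optimal worst-case number of rounds is
\[
\Theta\left(1+\sqrt{\frac{\lg\lg M}{s\,p\lg(p+1)}}+\log_{p+1}\Bigl(1+\frac{\lg\lg M}{\lg(2s)}\Bigr)\right).
\]
In particular, with $O(n)$ stored strings and queries of any length, $\Theta(\sqrt{\lg\lg n})$ sequential probes are necessary and sufficient. The upper bound is deterministic. The lower bound allows randomization and, for $M=n$, holds on a binary text. It measures space in stored strings and is not a cell-probe bound.
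\keywords{parallel pattern matching, suffix tree, dictionary, lower bound}
\end{abstract}

\section{Introduction}

A text index answers pattern matching queries without scanning the text. In the suffix tree of a text of length $n$, a query of length $m$ leads to a node whose leaves are its occurrences. There are two ways of reaching that node. One follows the query from the root, edge by edge. The other keeps selected strings in a dictionary and looks up whole subqueries, typically by their fingerprints \cite{KR87}. The fingerprints come from one easily parallelized pass over the query, whereas every lookup is a random access to the index. This paper is about the number of lookups.

Jekovec and Brodnik \cite{JB15} parallelized a single query by giving consecutive or interleaved subqueries to $p$ processors and merging the results through a dictionary. They obtained $O(m/p+\lg p)$ time in $O(n^2)$ space and $O(\frac mp\lg p)$ time in $O(n\lg p)$ space, and asked about a lower bound relating space and work. Fischer, K\"oppl and Kurpicz \cite{FKK16} achieved $O(m/p+\lg p+\lg\lg p\lg\lg n)$ time in linear space. Christiansen and Farach-Colton \cite{CF16} used fingerprints to reach $O(m)$ work and $O(\lg m)$ time in linear space. As the query has to be read, extra space cannot reduce the total work any further. It can, however, reduce the number of lookups. If all $O(n\lg n)$ substrings of power-of-two length are stored, as by Karp, Miller and Rosenberg \cite{KMR72}, two lookups identify the query. The z-fast trie of Belazzougui et al.\ \cite{BBPV09,BBPV10} stores $O(n)$ strings and makes $O(\lg m)$ lookups. For $n$ keys of length $\ell$, the same authors get $O(1)$ lookups from $O(n\ell^{\varepsilon})$ stored prefixes. They also prove a space lower bound for arbitrary sets of keys, which does not involve the query time \cite{BBPV10}.

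We determine the trade-off between stored strings, processors and rounds of lookups. In our \emph{probe model}, defined in Section~\ref{sec:model}, a processor can look up any subsequence of the query, in particular a consecutive or an interleaved one, or compare it with any string. It has no other access to the query. For queries of length at most $M$, a dictionary of $O(sn)$ strings and $p$ processors, let
\begin{equation}\label{eq:phi}
\lambda=\lg\lg M,\qquad
\Phi=1+\sqrt{\frac{\lambda}{s\,p\lg(p+1)}}+\log_{p+1}\Bigl(1+\frac{\lambda}{\lg(2s)}\Bigr).
\end{equation}
We prove the following.
\begin{enumerate}
\item For every text, $O(\Phi)$ rounds suffice. The algorithm is deterministic and probes only consecutive subqueries (Theorem~\ref{thm:upper}).
\item For some text, $\Omega(\Phi)$ rounds are necessary, even with randomization and arbitrary subsequences. For $M=n$ the text is binary (Theorem~\ref{thm:lower}).
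\item If a single processor may also ask arbitrary yes/no questions about the query at unit cost, the square root disappears and the rest of the bound remains tight (Theorem~\ref{thm:questions}).
\end{enumerate}

For example, let $M=n$. With $O(n)$ strings, one processor needs $\Theta(\sqrt{\lg\lg n})$ probes, where the z-fast trie makes $O(\lg n)$. With $O(n)$ strings, a constant number of rounds is possible exactly when $p=\Omega(\lg\lg n/\lg\lg\lg n)$. A constant total number of probes is possible exactly when $n\lg^{\Omega(1)}n$ strings may be stored.

Two restrictions of the lower bounds matter. First, they count strings and not bits. Structures such as those of \cite{BBPV10} can spend less than a word per string, so no word RAM or cell-probe bound follows. Second, they do not apply to algorithms that inspect the query for free in order to choose their lookups. Within the probe model, we know of no earlier superconstant lower bound.

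\section{Notation and Preliminaries}

The text is $T$, the query is $Q$, and $m=|Q|\le M$, where $16\le M\le n$. Thus $\lambda\ge2$. The parameters $s$ and $p$ are positive integers. Positions start at $1$. We write $X[i,j]$ for the substring of $X$ from position $i$ to position $j$, and $X[I]$ for the subsequence at a set of positions $I$. Multiplying $s$ by a constant changes $\Phi$ by at most a constant factor.

\subsection{Probe Model}\label{sec:model}

A \emph{scheme} consists of a set $D$ of strings, the \emph{dictionary}, and a query algorithm. Both may depend arbitrarily on $T,M,s$ and $p$. The algorithm is told $m$ and is promised that $Q$ is a substring of $T$.

\begin{definition}
A \emph{probe} names a nonempty set $I\subseteq\{1,\dots,m\}$ and a string $Z$. Its answer is $Q[I]$ if $Q[I]\in D\cup\{Z\}$, and $\bot$ otherwise.
\end{definition}

We omit $Z$ when only the lookup in $D$ is of interest. Reading a character is a probe once $D$ contains the letters of $T$. In each \emph{round} the algorithm makes at most $p$ probes, chosen from the answers of earlier rounds. It must output the suffix tree node corresponding to $Q$, that is, the highest node whose string has $Q$ as a prefix. As $T$ and $m$ are known, this is equivalent to identifying $Q$. The promise is inessential, since one more probe compares $Q$ with the output.

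In a \emph{randomized} scheme the dictionary and the algorithm may share random bits. The bounds on size and rounds must always hold, and every query must be answered correctly with probability at least $2/3$.

\subsection{Synchronizing Sets}

Kempa and Kociumaka \cite[Definition 3.1 and Proposition 8.10]{KK19} show that for every positive integer $\tau\le n/2$ there is a set $S\subseteq\{1,\dots,n-2\tau+1\}$ of size $O(n/\tau)$ with two properties.
\begin{description}
\item[Consistency.] If $T[i,i+2\tau-1]=T[j,j+2\tau-1]$, then $i\in S$ iff $j\in S$.
\item[Density.] For $i\le n-3\tau+2$, the set $S$ avoids $\{i,\dots,i+\tau-1\}$ iff $T[i,i+3\tau-2]$ has a period of at most $\tau/3$.
\end{description}

\subsection{Concentration}

By Chernoff's bounds, a sum of independent indicators with mean $\mu$ lies outside $[\mu/2,2\mu]$ with probability at most $2e^{-\mu/8}$. We also use McDiarmid's inequality \cite{McD89}: if $Y$ is a function of $\nu$ independent variables and changing one of them changes $Y$ by at most $c$, then $\Pr[Y\le \mathbb{E}Y-a]\le\exp(-2a^2/(\nu c^2))$ for $a>0$.

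\section{Parallel Query in a Dictionary of Substrings}\label{sec:upper}

We first show that four probes identify the query once its first and last synchronizing positions are known. These positions can hide behind periodic stretches of unknown length, and nearly all the rounds are spent on finding them.

Let $\tau=\lceil\lg M\rceil$. Until Section~\ref{sec:param} we assume $5\tau\le m\le M$, and we fix a synchronizing set $S$ for $\tau$.

\subsection{Anchors}

An \emph{anchor} is a string $T[i,i+2\tau-1]$ with $i\in S$. By consistency, anchors occur in $T$ exactly at the positions of $S$. A substring of $T$ is \emph{free} if it contains no anchor.

\begin{lemma}\label{lem:free}
If two free strings share their first $4\tau$ characters, then one is a prefix of the other. The symmetric statement holds for suffixes.
\end{lemma}
\begin{proof}
Let $X$ be free. By density, each of its substrings of length $3\tau-1$ has a period of at most $\tau/3$. Let $\pi$ be the smallest period of the first one. Suppose that $X[1,i-1]$ has period $\pi$, where $i\ge3\tau$, and let $\pi'\le\tau/3$ be a period of the substring of length $3\tau-1$ ending at $i$. Then
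\[X[i]=X[i-\pi']=X[i-\pi'-\pi]=X[i-\pi].\]
So all of $X$ has period $\pi$, and $X$ is determined by its length and its first $3\tau-1$ characters. The argument for suffixes is the same. \qed
\end{proof}

A \emph{piece} is a substring of $T$ of one of three kinds. A \emph{head} ends with an anchor and contains no other occurrence of an anchor. A \emph{tail} begins with an anchor and contains no other occurrence of an anchor. A \emph{block} begins or ends with an anchor and has length $2\tau\cdot2^j\le M$ for an integer $j\ge0$.

\begin{lemma}\label{lem:pieces}
The pieces have $O(n)$ occurrences in $T$ in total. If $Q$ is not free, it is covered by four pieces whose positions in $Q$ are determined by $m$ and the positions of the first and last anchor in $Q$.
\end{lemma}
\begin{proof}
At most one head starts and at most one tail ends at each text position. Blocks have at most $\tau$ different lengths, hence at most $2\tau|S|=O(n)$ occurrences.

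Let the first and last anchor of $Q$ start at $a$ and $z$. Then $Q[1,a+2\tau-1]$ is a head and $Q[z,m]$ is a tail. Take the largest length $2\tau\cdot2^j$ that fits into $Q[a,z+2\tau-1]$. The prefix and the suffix of that length are blocks, and they cover this substring. \qed
\end{proof}

\subsection{Ladders}

Suppose that the next anchor is about $\tau2^j$ characters away and the query has about $\tau2^h$ characters. A probe that reveals the anchor should have length about $\tau 2^g$ for some $j\le g\le h$. The dictionary has to choose its values of $g$ without knowing $h$, and the query algorithm starts without knowing $j$. A ladder lets them agree.

\begin{definition}
A \emph{$(u,r)$-ladder} consists of sets $W(j)$ and $R(h)$ of nonnegative integers, for $1\le j,h<\tau$, with $|W(j)|\le u$, $|R(h)|\le r$ and $\max R(h)=h$. For all $j\le h$, the smallest element of $R(h)$ that is at least $j$ must belong to $W(j)$.
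\end{definition}

We use two standard digit constructions. Similar ones underlie the bounds for the greater-than problem of Mortensen, Pagh and P\u{a}tra\c{s}cu \cite{MPP05}.

\begin{lemma}\label{lem:ladder}
For integers $b\ge2$ and $d\ge1$ with $d\lg b\ge\lambda$, there exist a $(d,bd)$-ladder and a $(bd,d)$-ladder.
\end{lemma}
\begin{proof}
We have $b^d\ge\tau$. Put $h_i=b^i\lfloor h/b^i\rfloor$, so that $h=h_0\ge\dots\ge h_d=0$ and $h_i-h_{i+1}<b^{i+1}$. For $1\le j\le h$, exactly one index $i$ satisfies $h_{i+1}<j\le h_i$.

For the first ladder, let $R(h)$ contain the multiples of $b^i$ in $(h_{i+1},h_i]$ for every $0\le i<d$. Its smallest element that is at least $j$ is $b^i\lceil j/b^i\rceil$ for the index $i$ above. So we take $W(j)=\{b^i\lceil j/b^i\rceil:0\le i<d\}$.

For the second ladder, let $R(h)=\{h_0,\dots,h_{d-1}\}$. The element in question is now $h_i$, which is one of the $b$ smallest multiples of $b^i$ that are at least $j$. Let $W(j)$ contain these $b$ multiples for every $0\le i<d$. \qed
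\end{proof}

\subsection{Preprocessing}

Fix a $(u,r)$-ladder and an integer $1\le k\le\tau$. As in the evenly spaced sparse suffix tree of K\"arkk\"ainen and Ukkonen \cite{KU96}, we will store strings only at every $k$-th position and compensate by trying $k$ shifts of the query.

Put $\ell_j=4\tau\cdot2^j$. The \emph{level} $\lev(i)$ of a text position $i$ is the smallest $j\ge0$, if there is one, such that $T[i,i+\ell_j-1]$ lies within $T$ and is not free. The dictionary contains:
\begin{enumerate}
\item[(D1)] all pieces and all substrings of length $4\tau$;
\item[(D2)] for every position $i$ with $1\le\lev(i)<\tau$ and every $g\in W(\lev(i))$, the string $T[i',i'+\ell_g-1]$ with $i'=k\lceil i/k\rceil$, provided it lies within $T$;
\item[(D3)] the strings obtained as in (D2) with left and right exchanged.
\end{enumerate}

\subsection{Query}\label{sec:query}

We describe how to find the first anchor of $Q$. Let $h$ be the largest integer with $\ell_h\le m-\tau$, so $0\le h<\tau$. Put $\Delta=m-\tau-\ell_h<\ell_h$. Consider the three \emph{windows} of length $\ell_h$ that start at positions $1$, $1+\lfloor\Delta/2\rfloor$ and $1+\Delta$ of $Q$, followed by the last $4\tau$ characters of $Q$. These four strings cover $Q$, and consecutive ones overlap in at least $2\tau$ characters. So every occurrence of an anchor lies within one of them.

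One probe reads the fourth string. For each window $X=Q[v,v+\ell_h-1]$, the following steps find its first anchor or establish that it is free.
\begin{enumerate}
\item Read $Y=X[1,4\tau]$ with one probe. If $Y$ is not free or $h=0$, stop.
\item Let $F$ be the longest free substring of $T$ that begins with $Y$. By Lemma~\ref{lem:free}, $X[1,\ell_g]$ is free iff it is a prefix of $F$, which at most one probe decides. Use $(p+1)$-ary search to find the smallest $g\in R(h)$ for which $X[1,\ell_g]$ is not free. If there is none, then $X$ is free because $h\in R(h)$, and we stop.
\item Probe $Q[v+\delta,v+\delta+\ell_g-1]$ for $\delta=0,\dots,k-1$.
\end{enumerate}

The probes of Step 3 lie within $Q$, since every window is followed by at least $\tau$ characters. To see that one of them succeeds, fix an occurrence of $Q$ in $T$ and let $i$ be the text position of $X$. Then $1\le\lev(i)\le h$, and $g$ is the smallest element of $R(h)$ that is at least $\lev(i)$. Hence $g\in W(\lev(i))$, and the probe for which $k$ divides $i+\delta$ finds a string of (D2). Any successful probe, together with $Y$, reveals $X[1,\ell_g]$ and thereby the first anchor of $X$.

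If no anchor is found, then $Q$ is free, and by Lemma~\ref{lem:free} it is determined by $m$ and its first $4\tau$ characters, which we have read. Otherwise we find the last anchor symmetrically, using (D3), and probe the four pieces of Lemma~\ref{lem:pieces}.

\paragraph{Time Complexity.}
We process at most six windows. Step 2 takes $\lceil\log_{p+1}(r+1)\rceil$ rounds and Step 3 takes $\lceil k/p\rceil$ rounds. There are $O(1)$ other probes.

\paragraph{Space Complexity.}
By Lemma~\ref{lem:pieces}, (D1) has $O(n)$ strings. For (D2), fix a multiple $i'$ of $k$ and consider the positions $i\in(i'-k,i']$ of positive level. For each of them $S$ avoids $[i,i+2\tau]$, so they all have the same next element $a\in S$. The level of $i$ is the smallest $j$ with $\ell_j\ge a+2\tau-i$. The right-hand sides differ by less than $\tau$, while consecutive $\ell_j$ differ by at least $4\tau$. So at most two levels occur, and $i'$ contributes at most $2u$ strings. The count for (D3) is the same.

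\begin{proposition}\label{prop:main}
Given a $(u,r)$-ladder and $1\le k\le\tau$, a dictionary of $O(n+nu/k)$ substrings answers all queries with $5\tau\le m\le M$ in $O(1+k/p+\log_{p+1}r)$ rounds.
\end{proposition}

\subsection{Choice of Parameters}\label{sec:param}

\paragraph{Large Dictionaries.}
Suppose $s\ge\lambda^2$. Take $k=1$, $b=\lceil\sqrt s\rceil$ and $d=\lceil\lambda/\lg b\rceil\le b$, and use the $(bd,d)$-ladder. There are $O(b^2n)=O(sn)$ strings. Since $d\le1+3\lambda/\lg(2s)$, there are $O(\Phi)$ rounds.

\paragraph{Small Dictionaries.}
Suppose $s<\lambda^2$. Then
\begin{equation}\label{eq:small}
\lg\lambda=O\bigl(\lg(1+\lambda/\lg(2s))\bigr),
\end{equation}
so $\log_{p+1}\lambda=O(\Phi)$. Take
\[
t=\left\lceil\sqrt{\frac{\lambda}{sp\lg(p+1)}}\,\right\rceil,\qquad
k=\min\{pt,\lceil\lambda\rceil\},\qquad d=sk,\qquad b=2^{\lceil\lambda/d\rceil},
\]
and use the $(d,bd)$-ladder. There are $O(n+nd/k)=O(sn)$ strings. We have $k/p\le t$ and $d=O(\lambda^3)$. If $k=\lceil\lambda\rceil$, then $b=2$. Otherwise
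\[
\log_{p+1}b\le1+\frac{\lambda}{spt\lg(p+1)}\le1+t .
\]
So the number of rounds is $O(t+\log_{p+1}\lambda)=O(\Phi)$.

\paragraph{Short Queries.}
Let $M_1=M$ and $M_{i+1}=\min\{M_i,5\lceil\lg M_i\rceil\}$. For $i=1,2,3$, the construction with $M_i$ in place of $M$ handles the lengths in $(M_{i+1},M_i]$, if there are any. It takes $O(\Phi)$ rounds because \eqref{eq:phi} increases with $M$. The remaining lengths are at most $M_4=O(\lg\lambda)$. If $s\ge\lambda^2$, we store all $O(n\lg\lambda)$ substrings of these lengths. Otherwise we store the letters of $T$ and read $Q$ in $\lceil M_4/p\rceil=O(1+\log_{p+1}\lambda)$ rounds. Taking the union of these dictionaries, we obtain:

\begin{theorem}\label{thm:upper}
For every text of length $n$, every $16\le M\le n$ and all $s,p\ge1$, there is a deterministic scheme in the probe model that stores $O(sn)$ substrings and answers every query of length at most $M$ in $O(\Phi)$ rounds. It probes only consecutive subqueries.
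\end{theorem}

\section{A Hard Text}\label{sec:lower}

We build a text from parts with geometrically decreasing densities of ones. In each part, a probe that is too short sees only zeros. A probe that is long enough can return so many different strings that it fails, unless the dictionary spends heavily on that part and that length. We show that the dictionary and the query algorithm cannot agree on a length often enough.

Until the last step of this section we take $M=n$, and $n$ is sufficiently large.

\subsection{Construction}

Put
\[
K=\lceil\lg^2n\rceil,\qquad J=\Bigl\lfloor\frac{\lg n}{20\lg K}\Bigr\rfloor,\qquad N=\Bigl\lfloor\frac n{2J}\Bigr\rfloor,
\]
and, for $1\le j\le J$, put $L_j=K^{2j-1}$ and $m_j=K^{2j}$. Then $m_J\le n^{1/10}\le N$, $n\le3JN$ and $\ln J=\Theta(\lambda)$. The text is $T_1T_2\cdots T_J$, padded with zeros, where each $T_j$ is a binary string of length $2N$.

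A nonempty binary string is \emph{$j$-typical} if its fraction of ones lies in $[1/(2L_j),2/L_j]$. No string is typical for two values of $j$. Below, $x$ is uniform in $\{0,\dots,N-1\}$ and $x+I=\{x+i:i\in I\}$.

\begin{lemma}\label{lem:text}
The strings $T_j$ can be chosen so that the following hold for every $j$ and every $I\subseteq\{1,\dots,m_J\}$.
\begin{enumerate}
\item[(a)] If $|I|\le L_j/K$, then $T_j[x+I]$ contains a one with probability at most $4/K$.
\item[(b)] If $|I|\ge m_j$, and $E$ is any set of strings of which at most $y$ are $j$-typical, then $\Pr[\,T_j[x+I]\in E\,]\le1/K+y/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let each bit of $T_j$ be one independently with probability $1/L_j$. With probability at least $1/2$ there are at most $4N/L_j$ ones. This implies (a), because each of them is seen by at most $|I|$ values of $x$.

Fix $I$ with $|I|\ge m_j=KL_j$, and let $Y_I$ be the number of distinct $j$-typical strings among the $N$ strings $T_j[x+I]$. Each of these strings fails to be typical with probability at most $2e^{-K/8}$.

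For $x<x'$, consider the equalities $T_j[x+i]=T_j[x'+i]$ in increasing order of $i\in I$. The bit at $x'+i$ occurs in no earlier equality, so each equality holds with conditional probability at most $1-1/L_j$. The two strings therefore coincide with probability at most $e^{-K}$. Hence
\[
\mathbb{E}Y_I\ge N-2Ne^{-K/8}-N^2e^{-K}\ge N-1 .
\]
One bit of $T_j$ affects at most $|I|\le n^{1/10}$ of the strings. By McDiarmid's inequality,
\[
\Pr[Y_I\le N-N/K]\le\exp\Bigl(-\frac{(N/K-1)^2}{Nn^{1/5}}\Bigr)\le e^{-\sqrt n}.
\]
There are at most $2^{n^{1/10}}$ sets $I$. So some $T_j$ satisfies (a) and has $Y_I>N-N/K$ for all $I$ with $|I|\ge m_j$.

To deduce (b), choose one representative $x$ for each of the $Y_I$ distinct typical strings. Fewer than $N/K$ values of $x$ are not representatives, and at most $y$ representatives yield a string of $E$. \qed
\end{proof}

We fix such a text. Give each pair $(j,h)$ with $1\le j\le h\le J$ the \emph{weight} $1/(h-j+1)$. The total weight is
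\begin{equation}\label{eq:weight}
\sum_{i=1}^J\frac{J-i+1}{i}\ge J(\ln J-1).
\end{equation}
The \emph{hard distribution} picks $(j,h)$ with probability proportional to its weight, picks $x$ uniformly, and sets $Q=T_j[x+1,x+m_h]$. The length of the query tells the algorithm $h$, but not $j$.

\subsection{Covering the Pairs}

The next lemma limits ladders that only have to work for a constant fraction of the weight. It is an average-case relative of the skew set-pair inequality \cite{Fra82}. For $u,r>0$ define
\[
f(u,r)=\int_0^u\!\!\int_0^r\frac{d\eta\,d\xi}{\xi+\eta}
=u\ln\Bigl(1+\frac ru\Bigr)+r\ln\Bigl(1+\frac ur\Bigr),
\]
and let $f$ be zero if either argument is zero. The function is nondecreasing in both arguments. It is concave, because it equals $(u+r)H(u/(u+r))$, where $H$ is the binary entropy in natural units. For $u,r\ge1$, the inequality $\ln(1+\xi)\le\xi$ gives
\begin{equation}\label{eq:f}
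f(u,r)\le u\bigl(1+\ln(1+r)\bigr),\qquad f(u,r)\le r\bigl(1+\ln(1+u)\bigr).
\end{equation}

\begin{lemma}\label{lem:cover}
Let $W(j)\subseteq\{j,\dots,J\}$ and $R(h)\subseteq\{1,\dots,h\}$ for $1\le j,h\le J$. If $\sum_j|W(j)|\le uJ$ and $\sum_h|R(h)|\le rJ$, then the pairs $(j,h)$ with $W(j)\cap R(h)\ne\emptyset$ have total weight at most $Jf(u,r)$.
\end{lemma}
\begin{proof}
Suppose that $g$ belongs to $\alpha_g$ of the sets $W(j)$ and to $\beta_g$ of the sets $R(h)$. The corresponding differences $g-j$ are distinct nonnegative integers, and so are the differences $h-g$. The pairs with $g\in W(j)\cap R(h)$ thus have weight at most
\[
\sum_{i=0}^{\alpha_g-1}\ \sum_{i'=0}^{\beta_g-1}\frac1{i+i'+1}\le f(\alpha_g,\beta_g).
\]
Here each summand is the value of the convex function $1/(\xi+\eta)$ at the centre of a unit square, so it is at most the integral over that square. Finally, $\sum_g\alpha_g\le uJ$ and $\sum_g\beta_g\le rJ$, so concavity and monotonicity give $\sum_{g=1}^Jf(\alpha_g,\beta_g)\le Jf(u,r)$. \qed
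\end{proof}

\subsection{Reference Runs}

Consider a deterministic scheme with at most $sn$ strings. With Section~\ref{sec:questions} in mind, we also let it ask yes/no questions about $Q$. We add the all-zero strings of length at most $m_J$ to its dictionary without counting them. This does no harm, since the algorithm can compute the old answers from the new ones. If the algorithm receives a sequence of answers on which it is undefined, we let it stop with an arbitrary output.

The \emph{class} of a length $\ell\le m_J$ is the smallest $c\ge1$ with $\ell\le m_c$. The class of a string is that of its length, and the class of a probe is that of $|I|$. A class below $j$ means $\ell\le L_j/K$, and a class above $j$ means $\ell>m_j$.

\begin{definition}
A \emph{reference run} for $(j,h)$ is a run of the algorithm for length $m_h$ in which probes of class at most $j$ return all zeros, probes of class above $j$ return $\bot$, and yes/no questions are answered arbitrarily.
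\end{definition}

Reference runs do not depend on $x$. A scheme without questions has exactly one for each pair.

\begin{lemma}\label{lem:runs}
Let $1\le w\le\lg n$. Suppose that every pair $(j,h)$ has at most $w$ reference runs, which together contain at most $w$ distinct probes. Suppose also that for every $h$ the probes in the reference runs of $(1,h),\dots,(h,h)$ have at most $r$ classes. If the scheme is correct with probability at least $1/2$ on the hard distribution, then
\[
f(25sw,r)\ge(\ln J-1)/3=\Omega(\lambda).
\]
\end{lemma}
\begin{proof}
Let $R(h)\subseteq\{1,\dots,h\}$ be the set of classes in the second hypothesis. Let $y_{j,c}$ count the $j$-typical strings of class $c$ in the dictionary. All-zero strings are not typical and no string is counted twice, so $\sum_{j,c}y_{j,c}\le sn\le3sJN$. Define
\[
W(j)=\{j\}\cup\{c:\ j<c\le J,\ y_{j,c}\ge N/(8w)\}.
\]
Then $\sum_j|W(j)|\le J+24swJ\le25swJ$.

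Fix $j\le h$ with $W(j)\cap R(h)=\emptyset$, and let $x$ be random. Take a probe $(I,Z)$ of a reference run for $(j,h)$, and let $c$ be its class. Then $c\notin W(j)$, and in particular $c\ne j$. We bound the probability that its true answer differs from its reference answer.
\begin{itemize}
\item If $c<j$, the probability is at most $4/K$ by Lemma~\ref{lem:text}(a).
\item If $c>j$, apply Lemma~\ref{lem:text}(b) to the set consisting of $Z$ and the dictionary strings of length $|I|$. The probability is at most $1/K+1/(8w)+1/N$.
\end{itemize}
If none of these at most $w$ answers differs, the true run is one of the reference runs. Each of those outputs a fixed string. By Lemma~\ref{lem:text}(b) with $I=\{1,\dots,m_h\}$, this string equals $Q$ with probability at most $1/K+1/N$. The scheme is therefore correct on the pair $(j,h)$ with probability at most
\[
\frac18+\frac{5w}K+\frac{2w}N\le\frac14 .
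\]

Let $\rho$ be the probability that $W(j)$ meets $R(h)$ under the hard distribution. Then $1/2\le\rho+(1-\rho)/4$, so $\rho\ge1/3$. The claim follows from \eqref{eq:weight} and Lemma~\ref{lem:cover}. \qed
\end{proof}

\subsection{Number of Rounds}\label{sec:rounds}

\paragraph{Time Complexity.}
Take a deterministic scheme without questions that uses $t$ rounds and is correct with probability at least $1/2$ on the hard distribution. By Lemma~\ref{lem:text}(b), a fixed output is almost always wrong, so $t\ge1$. We show $t=\Omega(\Phi)$. We may assume $t,p\le\lambda$, since $\Phi=O(\lambda)$ always and $\Phi=O(1)$ for $p\ge\lambda$. Put $w=pt\le\lg n$.

Fix $h$ and let $j$ vary. The reference answers to a round are determined by how many of its probes have class at most $j$, so a round has at most $p+1$ outcomes. All reference runs for $h$ thus contain at most $p\sum_{i<t}(p+1)^i<(p+1)^t$ distinct probes. Lemma~\ref{lem:runs} applies with $r=(p+1)^t$ and yields
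\[
f\bigl(25spt,\,(p+1)^t\bigr)=\Omega(\lambda).
\]
The first inequality of \eqref{eq:f} gives
\[
s\,p\,t^2\lg(p+1)=\Omega(\lambda).
\]
The second one, together with $pt\le r$, gives $r^2\lg(2s)=\Omega(\lambda)$, and hence
\[
\log_{p+1}\bigl(1+\lambda/\lg(2s)\bigr)\le2t+O(1).
\]
So each of the three terms of $\Phi$ is $O(t)$.

\paragraph{Randomization and Arbitrary $M$.}
Now let $M\le n$ with $M$ sufficiently large. Concatenate $\lfloor n/M\rfloor$ copies of the hard text of length $M$, written over pairwise disjoint binary alphabets, and pad the result to length $n$ with one of these letters. Take a randomized scheme with at most $sn$ strings for this text.

Pick a copy uniformly at random. Queries from this copy can only find dictionary strings over its alphabet, and the expected number of those is at most $2sM$. If there are more than $12sM$, which has probability at most $1/6$, give up. The result is a scheme for the hard text of length $M$ that stores at most $12sM$ strings and answers every query correctly with probability at least $1/2$. For some setting of its random bits, it is correct with probability at least $1/2$ on the hard distribution. Applying the previous paragraph with $12s$ in place of $s$, we obtain:

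\begin{theorem}\label{thm:lower}
For all sufficiently large $M$ and all $n\ge M$, there is a text of length $n$ over at most $2\lfloor n/M\rfloor$ letters with the following property. For all $s,p\ge1$, every randomized scheme in the probe model that stores at most $sn$ strings and answers all queries of length at most $M$ needs $\Omega(\Phi)$ rounds.
\end{theorem}

\section{Arbitrary Questions About the Query}\label{sec:questions}

An algorithm might use other tests on the query, such as whether a subquery is periodic or whether two subqueries are equal. To cover all of them, let $p=1$ and let each step be either a probe or an arbitrary yes/no question about $Q$. Put $\Psi=\lg(2+\lambda/\lg(2s))$.

\paragraph{Upper Bound.}
If $s\ge\lambda^2$, then $\Phi=O(\Psi)$ and Theorem~\ref{thm:upper} suffices. Otherwise use the $(d,bd)$-ladder with $b=2$ and $k=d=\lceil\lambda\rceil$, which needs $O(n)$ strings. Step 2 of Section~\ref{sec:query} takes $O(\lg\lambda)$ probes. In Step 3 the smallest successful shift $\delta$ is a function of $Q$, so $\lceil\lg k\rceil$ questions and one probe replace the $k$ probes. Short queries are treated as in Section~\ref{sec:param}, with this construction for each $M_i$. The total is $O(\lg\lambda)$ steps, which is $O(\Psi)$ by \eqref{eq:small}.

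\paragraph{Lower Bound.}
The reduction of Section~\ref{sec:rounds} applies unchanged. So let $M=n$, and take a deterministic scheme with $t$ steps that is correct with probability at least $1/2$ on the hard distribution. As before, $t\ge1$. If $2^t>\lg n$, then $t>\lambda$ and we are done.

Otherwise fix $h$. Every step of a reference run has one of two outcomes, so all reference runs for $h$ lie in one binary tree of depth at most $t$. Lemma~\ref{lem:runs} applies with $w=r=2^t$. Since
\[
f(25s2^t,2^t)=2^tf(25s,1)=O\bigl(2^t\lg(2s)\bigr),
\]
we get $2^t=\Omega(\lambda/\lg(2s))$, and so $t=\Omega(\Psi)$.

\begin{theorem}\label{thm:questions}
Suppose that one processor makes probes and asks arbitrary yes/no questions about the query, each at unit cost. For sufficiently large $M\le n$, dictionaries of $O(sn)$ strings and queries of length at most $M$, the optimal number of steps on a worst-case text is $\Theta(\lg(2+\lambda/\lg(2s)))$, with or without randomization. For $M=n$ and $O(n)$ strings this is $\Theta(\lg\lg\lg n)$.
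\end{theorem}

\section{Conclusion}

We have determined, up to constant factors, how the number of rounds of a suffix tree query in the probe model depends on the number of stored strings and of processors. The cost comes from a search for the right subquery length. Trying more shifts lets the dictionary offer more lengths and so shortens the search, and the balance of the two is the square root in \eqref{eq:phi}. The upper bound uses consecutive subqueries while the lower bound allows all subsequences. Hence interleaving gains at most a constant factor in the worst case of this model.

Two questions remain. Our dictionary is built for a bound $M$ on the query length, and we do not know whether a single dictionary of $O(n)$ strings achieves $O(\sqrt{\lg\lg m})$ probes for all $m$ at once. Our bounds also do not distinguish between constant numbers of rounds. The case of a single round is of particular interest, because there the subqueries depend only on $m$ and $p$, like those initially assigned to the processors in \cite{JB15}.

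\end{document}
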